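# Exact error exponents beyond the volume scale for quasi-free states of a fermionic lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrimination of two translation- and gauge-invariant quasi-free fermionic states on $\mathbb Z^\nu$, with one mode per site, by measurements on a cube of side $n$. The optimal error exponents are known when the symbols of the states stay away from $0$ and $1$. This excludes zero temperature, where only the bound $e^{-cn\log n}$ for chains was available. For every $\nu$ and all measurable symbols other than the constants $0$ and $1$, we prove that the Rényi divergences relevant to hypothesis testing converge after division by $n^{\nu+1}$, and we express the limits as energies of polynomial hulls. These limits give the exact Chernoff, direct and strong converse exponents at speed $n^{\nu+1}$. For two different Fermi seas with boundaries of measure zero the Chernoff exponent is positive and finite, so $n^{\nu+1}$ is the true speed. In that case we also prove Stein's lemma with a strong converse at the same speed. For ground states of the XX chain we evaluate the Stein exponent explicitly.

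## I. Introduction

In binary hypothesis testing one is given two sequences of density operators, $\rho_n$ and $\sigma_n$, and a decision is described by an operator $0\le T\le I$, called a test. The type I and type II error probabilities are $\operatorname{Tr}\rho_n(I-T)$ and $\operatorname{Tr}\sigma_nT$. Given a *speed* $\tau_n\to\infty$, their trade-off is recorded by

$$\varepsilon_n(r):=\min\{\operatorname{Tr}\rho_n(I-T):\ 0\le T\le I,\ \operatorname{Tr}\sigma_nT\le e^{-r\tau_n}\},\qquad r>0 .$$

For $n$ independent copies the right speed is $\tau_n=n$. If $r$ is below the relative entropy then $\varepsilon_n(r)\to0$, and if $r$ is above it then $\varepsilon_n(r)\to1$ [1], [2]. The rates of these convergences, called the *direct* and the *strong converse exponent*, are [3]–[5]

$$H_r:=\sup_{0<\alpha<1}\frac{\alpha-1}{\alpha}\big[r-\overline D_\alpha\big],\qquad H_r^*:=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big[r-\overline D^*_\alpha\big]. \tag{1}$$

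Here $\overline D_\alpha$ and $\overline D^*_\alpha$ are the limits of the Petz and the sandwiched Rényi divergences of $\rho_n$ and $\sigma_n$, divided by $\tau_n$.

The direct formula was extended to correlated states by Hiai, Mosonyi and Ogawa [6], and the strong converse formula by Mosonyi and Ogawa [7]. Both works take the volume as the speed. They assume either a factorization property of the states or differentiability of the regularized divergence in $\alpha$. The second assumption holds for quasi-free fermionic states on $\mathbb Z^\nu$ whose symbols $a,b$ (the momentum distributions) satisfy

$$c\le a,b\le 1-c\quad\text{for some }c>0; \tag{2}$$

see [7], [8], and [9] for chains with several modes per site.

Condition (2) rules out Fermi seas, the ground states whose symbols are indicator functions. Bunth, Maróti, Mosonyi and Zimborás [10] discovered that the behaviour changes there. If $\nu=1$, and $a=0$, $b=1$ on an interval, then both errors can be made smaller than $e^{-cn\log n}$. Maróti-Zareczky and Mosonyi [9] recently obtained the same bound for a class of matrix-valued symbols. As far as we know, the true speed has not been determined, nor has any trade-off curve in this regime.

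Here we solve this problem in every dimension, for one mode per site. We take

$$\tau_n:=n^{\nu+1},$$

where $n$ is the side of the observed cube, and prove the following.

1. For arbitrary measurable symbols other than the constants $0$ and $1$, the limits $\overline D_\alpha$ ($0<\alpha<1$) and $\overline D^*_\alpha$ ($1<\alpha\le\infty$) exist and are finite. They are given by an extremal problem of potential theory that depends only on the sets where the symbols equal $0$ or $1$ (Theorem III.2).
2. For all such symbols, the direct and the strong converse exponents at speed $n^{\nu+1}$ are given by (1), and the Chernoff formula holds as well (Theorem IV.3).
3. If the null hypothesis is a Fermi sea with boundary of measure zero, then the direct and the strong converse regions meet at the regularized relative entropy (Corollary IV.4).

In particular, the optimal error for two different Fermi seas with boundaries of measure zero is $\exp(-(\xi+o(1))n^{\nu+1})$ with $0<\xi<\infty$. For the XX chain, the Stein exponent is an explicit double integral (Theorem V.2). Under (2) all divergences vanish at speed $n^{\nu+1}$, and the finer information is that of [7], [8].

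The proof has three parts. First, the restrictions of the two symbols to a cube do not commute, and perturbations that are negligible in Szegő's theorem can matter at our speed. The restrictions are, however, *jointly measurable*. We show that this reduces the Rényi quantities to determinants of sums of two positive matrices. Second, we find the asymptotics of these determinants. Third, a variance bound valid for all quasi-free states replaces both the factorization and the differentiability assumption.

The second part builds on earlier work in potential theory. The decay $e^{-cn^2}$ of the Toeplitz determinant of an arc is classical [11]. Our use of Chebyshev constants follows Zaharjuta [12]; see [13] for the relation of transfinite diameters to Monge–Ampère energies. Finski compared submultiplicative norms with supremum norms [14]. He also described the exponentially small eigenvalues of a single Toeplitz operator through an envelope of the set where its symbol is non-zero [15]. What we need is a result for sums of fractional powers of two Toeplitz matrices. The scale $n^{\nu+1}$ also appears in field-theoretic studies of rare charge fluctuations [16].

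Section II fixes the notation. The Rényi divergences are evaluated in Section III and the error exponents in Section IV. Section V treats examples. The determinant asymptotics are proved in the two Appendices, which depend only on Section II.

## II. Preliminaries

### A. Quasi-free states

For invertible density operators $\rho,\sigma$, the Petz and the sandwiched [17], [18] Rényi divergences are

$$D_\alpha(\rho\|\sigma):=\frac{\log\operatorname{Tr}\rho^\alpha\sigma^{1-\alpha}}{\alpha-1},\qquad D_\alpha^*(\rho\|\sigma):=\frac1u\log\big\|\rho^{1/2}\sigma^{-u}\rho^{1/2}\big\|_\alpha,\quad u:=1-\frac1\alpha,$$

where $\|\cdot\|_\alpha$ is the Schatten norm. With the relative entropy $D(\rho\|\sigma):=\operatorname{Tr}\rho(\log\rho-\log\sigma)$, we have $D_\alpha\le D\le D^*_{\alpha'}$ for $0<\alpha<1<\alpha'\le\infty$.

For an operator $0<A<I$ on an $N$-dimensional space, put $A_+:=A$ and $A_-:=I-A$. The gauge-invariant quasi-free state with symbol $A$ has the density

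$$\omega_A=\det(A_-)\,\Gamma(A_+A_-^{-1}),\qquad \Gamma(W):=\bigoplus_{k=0}^N\wedge^kW,$$

on the $2^N$-dimensional Fock space; see [7, Appendix B]. Since $\Gamma$ is multiplicative and $\operatorname{Tr}\Gamma(W)=\det(I+W)$,

$$\operatorname{Tr}\omega_A^s\omega_B^t=\det\big(A_+^sB_+^t+A_-^sB_-^t\big),\qquad s,t\in\mathbb R . \tag{3}$$

Moreover, $D(\omega_A\|\omega_B)=\sum_\pm\operatorname{Tr}A_\pm(\log A_\pm-\log B_\pm)$, and hence

$$D(\omega_A\|\omega_B)=\sum_\pm\operatorname{Tr}A_\pm(-\log B_\pm)+O(N). \tag{4}$$

Let $\mathbb T^\nu\subset\mathbb C^\nu$ be the unit torus, $dx$ its normalized Haar measure, and $|S|$ the measure of a set $S$. Let $\mathcal P_m$ be the space of polynomials on $\mathbb C^\nu$ of degree at most $m$ in each variable. The Fourier transform identifies the one-particle space of the cube $\{0,\dots,n-1\}^\nu$ with $V_n:=\mathcal P_{n-1}\subset L^2(\mathbb T^\nu)$, which has dimension $N=n^\nu$. For a bounded measurable $a\geq 0$, the Toeplitz matrix $M_n(a)$ on $V_n$ is defined by

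$$\langle f,M_n(a)f\rangle=\|f\|_{2,a}^2:=\int|f|^2a\,dx .$$

We write $\|f\|_K:=\sup_K|f|$ and $\|f\|_\infty:=\|f\|_{\mathbb T^\nu}$.

A *symbol* will mean a measurable function $a:\mathbb T^\nu\to[0,1]$ such that neither $a_+:=a$ nor $a_-:=1-a$ vanishes almost everywhere. Only the empty and the completely filled lattice are excluded. Given symbols $a,b$, our hypotheses are

$$\rho_n:=\omega_{M_n(a)},\qquad \sigma_n:=\omega_{M_n(b)} .$$

By Lemma A.2(i), there is a constant $C=C(a,b)$ with

$$M_n(a_\pm)\ge e^{-Cn}I,\qquad M_n(b_\pm)\ge e^{-Cn}I . \tag{5}$$

Consequently $\rho_n,\sigma_n\ge e^{-C\tau_n}I$.

### B. Hulls and their energies

Let $\mathcal C\subset(\mathbb C^2)^{\otimes\nu}$ be the cone of product vectors $w=\bigotimes_i(w_{i0},w_{i1})$. We regard each $f\in\mathcal P_m$ as a function on $\mathcal C$, homogeneous of degree $m$, by replacing the monomial $z^\gamma$ with $\prod_iw_{i0}^{m-\gamma_i}w_{i1}^{\gamma_i}$. For a compact $K\subseteq\mathbb T^\nu$ with $|K|>0$ and $s\in[0,1]$, define the compact set

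$$K^{(s)}:=\big\{w\in\mathcal C:\ |f(w)|\le\|f\|_\infty^{1-s}\|f\|_K^{s}\ \text{ for all }m\text{ and all }f\in\mathcal P_m\big\}.$$

These sets interpolate between the homogeneous polynomial hulls of $\mathbb T^\nu$ and of $K$. The *energy* of $\Omega=K^{(s)}\cup K'^{(t)}$ is

$$\mathcal I(\Omega):=-\lim_{n\to\infty}\frac{2}{n^{\nu+1}}\log\max_{w_1,\dots,w_N\in\Omega}\big|\det(e_i(w_l))_{i,l=1}^N\big|, \tag{6}$$

where $e_1,\dots,e_N$ are the monomials of $V_n$. By Lemma B.1 the limit exists in $[0,\infty)$. For $\nu=1$ it is the minimal energy of a unit charge on $\Omega\subset\mathbb C^2$ for the kernel $-\log|\det(w,w')|$. In particular,

$$\mathcal I\big(K^{(1)}\cup K'^{(1)}\big)=-\log\operatorname{cap}(K\cup K')\qquad(\nu=1), \tag{7}$$

where $\operatorname{cap}$ is the logarithmic capacity. An arc of length $2\kappa$ has capacity $\sin(\kappa/2)$.

For $x\in\mathbb T^\nu$, let $Q(x,h)$ be the image of $[-h,h]^\nu$ under the chart

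$$\zeta\mapsto(x_1e^{i\zeta_1},\dots,x_\nu e^{i\zeta_\nu}). \tag{8}$$

For a measurable $a:\mathbb T^\nu\to[0,1]$ that is not almost everywhere zero, put

$$K_j(a):=\big\{x:\ |\{a>0\}\cap Q(x,h)|\ge |Q(x,h)|/j\ \text{ for all }0<h\le1\big\}.$$

These sets are compact and increase with $j$. By the Lebesgue density theorem, their union contains almost every point of $\{a>0\}$. For two such functions and $s,t\in[0,1]$, define

$$\mathcal E_{s,t}(a,b):=\lim_{j\to\infty}\mathcal I\big(K_j(a)^{(s)}\cup K_j(b)^{(t)}\big),\qquad \mathcal E(b):=\mathcal E_{1,1}(b,b). \tag{9}$$

The sequence in (9) is non-increasing. The limit in $j$ is needed only for irregular sets. If $\{a>0\}$ is a Lipschitz domain, for instance, then $K_j(a)$ is its closure for all large $j$.

## III. Rényi divergences

### A. A determinant estimate

Two operators $0<A,B<I$ are *jointly measurable* if there are $G_{ij}\ge0$, $i,j\in\{+,-\}$, with $A_i=G_{i+}+G_{i-}$ and $B_j=G_{+j}+G_{-j}$. This holds for $M_n(a)$ and $M_n(b)$, with $G_{ij}=M_n(a_ib_j)$.

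**Lemma III.1.** Let $0<A,B<I$ be jointly measurable on an $N$-dimensional space. For all $s,t\in[0,1]$,

$$8^{-N}\le\frac{\det(A_+^sB_+^t+A_-^sB_-^t)}{\det(A_+^s+B_-^t)\,\det(A_-^s+B_+^t)}\le290^{N}.$$

*Proof.* Let $X_\pm:=A_\pm^s(A_+^s+A_-^s)^{-1}$ and $Y_\pm:=B_\pm^t(B_+^t+B_-^t)^{-1}$. Both $A_+^s+A_-^s$ and $B_+^t+B_-^t$ lie between $I$ and $2I$, so

$$\tfrac12A_\pm\le\tfrac12A_\pm^s\le X_\pm\le A_\pm^s,\qquad \tfrac12B_\pm\le\tfrac12B_\pm^t\le Y_\pm\le B_\pm^t . \tag{10}$$

Put $E:=X_++Y_-$, $F:=X_-+Y_+$ and $Z:=X_++Y_+-I$. The numerator in the statement is $\det(X_+Y_++X_-Y_-)$ times a factor in $[1,4^N]$. The denominator is $\det E\det F$ times a factor in $[1,4^N]$.

Conjugation by $\frac1{\sqrt2}\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$ gives

$$\det\begin{pmatrix}E&Z\\-Z&F\end{pmatrix}=\det\begin{pmatrix}I&I-2Y_+\\2X_+-I&I\end{pmatrix}=2^N\det(X_+Y_++X_-Y_-).$$

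By the Schur complement formula, the left-hand side equals $\det E\,\det F\,\det(I+W^*W)$, where $W:=E^{-1/2}ZF^{-1/2}$. It therefore suffices to prove $\|W\|\le12$. We have

$$Z=(X_+A_--X_-A_+)+(Y_+B_--Y_-B_+)+(G_{++}-G_{--}).$$

Each of the six operators on the right is positive semidefinite, because the factors in each product commute. Each is dominated by one of $X_+,A_+,Y_-,B_-$, and hence by $2E$, according to (10). Each is also dominated by one of $X_-,A_-,Y_+,B_+$, and hence by $2F$. For any such operator $G$,

$$\|E^{-1/2}GF^{-1/2}\|\le\|E^{-1/2}G^{1/2}\|\,\|G^{1/2}F^{-1/2}\|\le2 .$$

Adding the six bounds completes the proof. ∎

### B. Asymptotic Rényi quantities

Theorem B.2 states that for measurable $a,b:\mathbb T^\nu\to[0,1]$, neither of them almost everywhere zero, and for $s,t\in[0,1]$,

$$\lim_{n\to\infty}\frac1{\tau_n}\log\det\big(M_n(a)^s+M_n(b)^t\big)=-\mathcal E_{s,t}(a,b). \tag{11}$$

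In particular, $\tau_n^{-1}\log\det M_n(b)\to-\mathcal E(b)$, and $\mathcal E_{s,t}$ is non-decreasing in $s$ and $t$.

**Theorem III.2.** For any two symbols $a,b$, uniformly in $\alpha,u\in[0,1]$,

$$\frac1{\tau_n}\log\operatorname{Tr}\rho_n^\alpha\sigma_n^{1-\alpha}\ \longrightarrow\ \psi(\alpha):=-\sum_\pm\mathcal E_{\alpha,1-\alpha}(a_\mp,b_\pm), \tag{12}$$

$$\frac1{\tau_n}\log\operatorname{Tr}\rho_n\sigma_n^{-u}\ \longrightarrow\ \Lambda(u):=\sum_\pm\big[u\,\mathcal E(b_\pm)-\mathcal E_{1,u}(a_\pm,b_\pm)\big]. \tag{13}$$

Consequently,

$$\overline D_\alpha:=\lim_n\frac{D_\alpha(\rho_n\|\sigma_n)}{\tau_n}=\frac{\psi(\alpha)}{\alpha-1},\qquad 0<\alpha<1,$$

$$\overline D^*_\alpha:=\lim_n\frac{D^*_\alpha(\rho_n\|\sigma_n)}{\tau_n}=\frac{\Lambda(1-1/\alpha)}{1-1/\alpha},\qquad 1<\alpha\le\infty .$$

*Proof.* Let $A=M_n(a)$ and $B=M_n(b)$. Pointwise convergence in (12) follows from (3), Lemma III.1 and (11). By (3) we also have

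$$\operatorname{Tr}\rho_n\sigma_n^{-u}=\det(A_+B_-^u+A_-B_+^u)\,\det(B_+B_-)^{-u}.$$

Lemma III.1, applied to $A$ and $I-B$, and (11) now give (13). By (5), the functions on the left of (12) and (13) have a common Lipschitz constant, so the convergence is uniform. Finally, all Schatten norms on the Fock space agree up to a factor $2^N=e^{o(\tau_n)}$, and the trace norm of $\rho_n^{1/2}\sigma_n^{-u}\rho_n^{1/2}$ is $\operatorname{Tr}\rho_n\sigma_n^{-u}$. ∎

**Corollary III.3.** Let $\Xi:=\sum_\pm\mathcal E\big((a_\mp+b_\pm)/2\big)$. Then

$$\min\{\alpha,1-\alpha\}\,\Xi\le-\psi(\alpha)\le\Xi .$$

If $(a,b)=(0,1)$ almost everywhere on a non-empty open set, or $(a,b)=(1,0)$ almost everywhere on such a set, then $\Xi>0$. If $|a-b|<1$ almost everywhere, then $\Xi=0$.

*Proof.* Let $0<A,B\le I$, $s,t\in[0,1]$ and $v:=\min\{s,t\}$. Operator concavity gives $A+B\le A^s+B^t\le2((A+B)/2)^v$. With (11) and (12), this proves the inequalities.

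If $|a-b|<1$ almost everywhere, then both functions $g=(a_\mp+b_\pm)/2$ are almost everywhere positive. Hence $K_j(g)=\mathbb T^\nu$ and $\mathcal E(g)=\mathcal E(1)=0$.

Suppose instead that one of these functions $g$ vanishes almost everywhere on a product $J_1\times\dots\times J_\nu$ of short open arcs. By (7) and (11), the determinant of the one-dimensional matrix $M_n(1_{J_i^c})$ is at most $e^{-c_1n^2}$ for some $c_1>0$ and all large $n$. Its eigenvalues lie in $[e^{-Cn},1]$, so at least $c_2n$ of them are below $e^{-c_1n/2}$, with $c_2>0$. Since $g(z)\le\sum_i1_{J_i^c}(z_i)$, the form of $M_n(g)$ is at most $\nu e^{-c_1n/2}$ on the tensor product of the corresponding spectral subspaces. That product has dimension at least $(c_2n)^\nu$. Thus $\mathcal E(g)>0$. ∎

### C. The limit $\alpha\to1$

**Lemma III.4.** Let $F\subset\mathbb T^\nu$ be closed with $0<|F|<1$, and let $b$ be a symbol. Then

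$$\liminf_{t\searrow0}\frac{\mathcal E_{1/2,t}(1_F,b)}t\ \ge\ d:=\limsup_{n\to\infty}\frac1{\tau_n}\operatorname{Tr}M_n(1_{F^c})\big(-\log M_n(b)\big).$$

*Proof.* Fix $\delta\in(0,1)$. Choose a trigonometric polynomial $0\le g\le1$ with $g\le1/3$ on $F$, and with $g\ge2/3$ on $F^c$ outside a set of measure $\delta/2$. Let $p_n$ be $\sum_{i>k/2}\binom kig^i(1-g)^{k-i}$ times a suitable monomial, where $k=\lfloor c'n\rfloor$ and $c'>0$ is so small that $p_n\in\mathcal P_{\lfloor\delta n\rfloor}$. By the tail bound for the binomial distribution, there is a $c>0$ such that for large $n$

$$\|p_n\|_\infty\le1,\qquad\|p_n\|_F\le e^{-cn},\qquad\int_{F^c}(1-|p_n|^2)\,dx\le\delta .$$

Take $C$ with $M_n(b)\ge e^{-Cn}I$, and let $0<t\le\min\{1,c/C\}$. Put $n':=n+\lfloor\delta n\rfloor$ and $H:=M_{n'}(1_F)^{1/2}+M_{n'}(b)^t$.

For $y\in[0,C]$, let $\Pi_y$ be the spectral projection of $M_n(b)$ for $(0,e^{-yn}]$. Let $W_y$ be the spectral subspace of $\Pi_yM_n(|p_n|^2)\Pi_y$ for $[\delta,1]$. Then

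$$\dim W_y\ge\operatorname{Tr}\Pi_yM_n(|p_n|^2)-\delta N\ge\operatorname{Tr}\Pi_yM_n(1_{F^c})-2\delta N .$$

If $f\in W_y$ and $\|p_nf\|_2=1$, then $\|f\|_2^2\le1/\delta$. Jensen's inequality gives

$$\langle p_nf,Hp_nf\rangle\le(e^{-2cn}/\delta)^{1/2}+(e^{-yn}/\delta)^t\le(2/\delta)e^{-tyn}.$$

Thus the operator $\delta H/2\le I$ has at least $\dim W_y$ eigenvalues not exceeding $e^{-tyn}$. We integrate over $y$ and use $n\int_0^C\Pi_y\,dy=-\log M_n(b)$, which yields

$$-\log\det(\delta H/2)\ge t\Big[\operatorname{Tr}M_n(1_{F^c})(-\log M_n(b))-2C\delta\tau_n\Big].$$

By (11), $(1+\delta)^{\nu+1}\mathcal E_{1/2,t}(1_F,b)\ge t(d-2C\delta)$. Divide by $t$, let $t\searrow0$, and then let $\delta\searrow0$. ∎

**Theorem III.5.** Let $a=1_E$, where $0<|E|<1$ and $|\partial E|=0$, and let $b$ be any symbol. Then $\overline D:=\lim_n\tau_n^{-1}D(\rho_n\|\sigma_n)$ exists, and

$$\lim_{\alpha\nearrow1}\overline D_\alpha=\overline D=\lim_{\alpha\searrow1}\overline D_\alpha^* .$$

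*Proof.* Write $d_n:=\tau_n^{-1}D(\rho_n\|\sigma_n)$. Both $a_+$ and $a_-$ agree almost everywhere with indicators of closed sets. Lemma III.4, the monotonicity of $\mathcal E_{s,t}$ in $s$, (12) and (4) give $\liminf_{\alpha\nearrow1}\overline D_\alpha\ge\limsup_nd_n$. In the same way, (13) gives

$$\limsup_{\alpha\searrow1}\overline D^*_\alpha\le\sum_\pm\Big[\mathcal E(b_\pm)-\limsup_n\frac1{\tau_n}\operatorname{Tr}M_n(a_\mp)(-\log M_n(b_\pm))\Big]\le\liminf_nd_n .$$

The last step uses $\mathcal E(b_\pm)=\lim_n\tau_n^{-1}\operatorname{Tr}(-\log M_n(b_\pm))$ and (4). On the other hand, $\overline D_\alpha\le\liminf_nd_n\le\limsup_nd_n\le\overline D^*_{\alpha'}$ whenever $\alpha<1<\alpha'$. Hence all these limits coincide. ∎

## IV. Error exponents in binary hypothesis testing

### A. Finite-size bounds

In this subsection $\rho=\omega_A$ and $\sigma=\omega_B$ are arbitrary gauge-invariant quasi-free states of $N$ modes with $A_\pm,B_\pm\ge e^{-L}I$.

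Take eigen-decompositions $\rho=\sum_ip_i|\phi_i\rangle\langle\phi_i|$ and $\sigma=\sum_jq_j|\phi'_j\rangle\langle\phi'_j|$. Following Nussbaum and Szkoła [19], consider the probability distributions

$$P_{s,t}(i,j):=\frac{p_i^sq_j^t\,|\langle\phi_i,\phi'_j\rangle|^2}{\operatorname{Tr}\rho^s\sigma^t}.$$

**Lemma IV.1.** For all $s,t\in\mathbb R$, the variances of $\log p_i$ and of $\log q_j$ under $P_{s,t}$ are at most $NL^2$.

*Proof.* The distribution of $\log q_j$ is that of the observable $\log\sigma$ in the state proportional to $\sigma^{t/2}\rho^s\sigma^{t/2}$. Since $\Gamma$ is multiplicative, this state is $\omega_S$ for some $0<S<I$. Up to an additive constant, $\log\sigma$ is the second quantization of $h:=\log B_+-\log B_-$, and $\|h\|\le L$. By Wick's rule, its variance is $\operatorname{Tr}Sh(I-S)h\le NL^2$. The argument for $\log p_i$ is the same. ∎

**Lemma IV.2.** For $\lambda>0$ and $R\ge0$,

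$$\tfrac12e^{-2L\sqrt N}\le\frac{\min_T\{\operatorname{Tr}\rho(I-T)+\lambda\operatorname{Tr}\sigma T\}}{\min_{0\le\alpha\le1}\operatorname{Tr}\rho^\alpha(\lambda\sigma)^{1-\alpha}}\le1, \tag{14}$$

$$2^{-N-1}e^{-4L\sqrt N}\le\frac{\max_T\{\operatorname{Tr}\rho T:\ \operatorname{Tr}\sigma T\le e^{-R}\}}{\min_{0\le u\le1}e^{-uR}\operatorname{Tr}\rho\sigma^{-u}}\le4^N, \tag{15}$$

where $T$ ranges over all tests.

*Proof.* The upper bound in (14) is the inequality of [20]. By [19], [21], the numerator is at least

$$\tfrac12\sum_{i,j}\min\{p_i,\lambda q_j\}\,|\langle\phi_i,\phi'_j\rangle|^2=\tfrac12\operatorname{Tr}\rho^\alpha(\lambda\sigma)^{1-\alpha}\cdot\mathbb E\,e^{-\chi(\ell)} .$$

Here $\ell:=\log(p_i/(\lambda q_j))$, $\chi(x):=\max\{\alpha x,(\alpha-1)x\}$, and the expectation refers to $P_{\alpha,1-\alpha}$.

Let $\alpha$ be a minimizer in (14). The logarithmic derivative of the minimized function is $\mathbb E\ell$. It vanishes if $0<\alpha<1$, is non-negative if $\alpha=0$, and is non-positive if $\alpha=1$. In each case $\chi(\mathbb E\ell)=0$. As $\chi$ is $1$-Lipschitz, Lemma IV.1 gives $\mathbb E\chi(\ell)\le2L\sqrt N$. Jensen's inequality completes the proof of (14).

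For (15), the pinching inequality [22] in the basis $(\phi'_j)$ gives

$$\rho\le2^N\sum_j\langle\phi'_j,\rho\phi'_j\rangle|\phi'_j\rangle\langle\phi'_j|\le2^N(\operatorname{Tr}\rho\sigma^{-u})\,\sigma^u .$$

By Hölder's inequality, $\operatorname{Tr}\sigma^uT\le2^N(\operatorname{Tr}\sigma T)^u$. This proves the upper bound.

Now let $u$ be a minimizer in (15), and let $x$ be the mean of $-\log q_j$ under $P_{1,-u}$. Then $x=R$ if $0<u<1$, $x\ge R$ if $u=0$, and $x\le R$ if $u=1$. In each case

$$ux+\max\{R-x,0\}=uR. \tag{16}$$

Put $\Delta:=2L\sqrt N$, and let $\Pi$ be the spectral projection of $-\log\sigma$ for $[x-\Delta,x+\Delta]$. Lemma IV.1 and Chebyshev's inequality give $\operatorname{Tr}\rho\sigma^{-u}\Pi\ge\frac12\operatorname{Tr}\rho\sigma^{-u}$. Therefore

$$\operatorname{Tr}\rho\Pi\ge\tfrac12e^{-ux-\Delta}\operatorname{Tr}\rho\sigma^{-u},\qquad\operatorname{Tr}\sigma\Pi\le2^Ne^{-x+\Delta}.$$

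The test $T:=2^{-N}e^{-\Delta-\max\{R-x,0\}}\Pi$ satisfies $\operatorname{Tr}\sigma T\le e^{-R}$, and by (16) it gives the lower bound. ∎

### B. The direct and the strong converse exponents

For $\rho_n$ and $\sigma_n$ we may take $L=Cn$, by (5). The logarithms of the bounds in (14) and (15) are then $O(n^\nu+n^{1+\nu/2})=o(\tau_n)$. This is why no differentiability of $\psi$ or $\Lambda$ is needed in our main result.

**Theorem IV.3.** Let $\nu\ge1$, and let $a,b:\mathbb T^\nu\to[0,1]$ be measurable, neither being almost everywhere $0$ or almost everywhere $1$. Let $\psi$ and $\Lambda$ be given by (12) and (13). For every $r>0$,

$$\lim_{n\to\infty}-\frac{\log\varepsilon_n(r)}{n^{\nu+1}}=H_r=\sup_{0<\alpha\le1}\frac{(\alpha-1)r-\psi(\alpha)}\alpha, \tag{17}$$

$$\lim_{n\to\infty}-\frac{\log(1-\varepsilon_n(r))}{n^{\nu+1}}=H_r^*=\max_{0\le u\le1}\{ur-\Lambda(u)\}. \tag{18}$$

Moreover,

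$$\lim_{n\to\infty}-\frac{1}{n^{\nu+1}}\log\min_T\{\operatorname{Tr}\rho_n(I-T)+\operatorname{Tr}\sigma_nT\}=\xi:=-\min_{0\le\alpha\le1}\psi(\alpha). \tag{19}$$

*Proof.* The functions $\psi$ and $\Lambda$ are continuous, so the right-hand sides of (17) and (18) agree with (1). Lemma IV.2 and the uniform convergence in Theorem III.2 give (18) and (19) directly. It remains to prove (17).

Fix $\alpha\in(0,1]$ and define $\lambda$ by $\lambda^\alpha=e^{r\tau_n}\operatorname{Tr}\rho_n^\alpha\sigma_n^{1-\alpha}$. By the upper bound in (14), some test satisfies

$$\operatorname{Tr}\rho_n(I-T)+\lambda\operatorname{Tr}\sigma_nT\le\lambda e^{-r\tau_n}.$$

Hence $\varepsilon_n(r)\le\lambda e^{-r\tau_n}$. Optimizing over $\alpha$ shows that the lower limit in (17) is at least $H_r$.

Conversely, let $h>H_r$. Then $\psi(\alpha)+(1-\alpha)(r-h)>-h$ for all $\alpha\in(0,1]$. This also holds at $\alpha=0$, because $\psi(0)=0$ and $r>0$. By compactness, it holds with a uniform positive margin. The lower bound in (14), with $\lambda=e^{(r-h)\tau_n}$, therefore gives

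$$\varepsilon_n(r)+e^{-h\tau_n}\ge2e^{-h\tau_n}$$

for all large $n$. So the upper limit in (17) is at most $h$. ∎

**Corollary IV.4.** Let $a=1_E$ with $0<|E|<1$ and $|\partial E|=0$, and let $b$ be any symbol. Then $H_r>0$ exactly when $r<\overline D$, and $H_r^*>0$ exactly when $r>\overline D$. In particular, for every $\epsilon\in(0,1)$,

$$\lim_{n\to\infty}-\frac1{n^{\nu+1}}\log\min_T\{\operatorname{Tr}\sigma_nT:\ \operatorname{Tr}\rho_n(I-T)\le\epsilon\}=\overline D .$$

*Proof.* The first assertion follows from (1) and Theorem III.5. By Theorem IV.3, $\varepsilon_n(r)$ then tends to $0$ for $r<\overline D$ and to $1$ for $r>\overline D$. ∎

## V. Examples

### A. Fermi seas

At zero temperature, free fermions with dispersion relation $e$ and chemical potential $\mu$ have the symbol $1_E$ with $E=\{e<\mu\}$. If $e$ is real-analytic and not constant, as it is for non-trivial finite-range hopping, then $|\partial E|=0$.

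**Corollary V.1.** Let $a=1_E$ and $b=1_F$ be symbols with $|\partial E|=|\partial F|=0$ and $|E\triangle F|>0$. Then $0<\xi<\infty$ and $0<\overline D<\infty$.

*Proof.* One of $E\setminus F$ and $F\setminus E$ has non-empty interior. Corollary III.3 gives $0<\Xi/2\le\xi\le\Xi<\infty$. Moreover, $\Xi\le\overline D_{1/2}\le\overline D\le\overline D_\infty^*<\infty$. ∎

If $\nu=1$ and $E,F$ are finite unions of non-degenerate arcs, then (7) and (13) give

$$\overline D_\infty^*=\log\frac{\operatorname{cap}(E\cup F)\,\operatorname{cap}(E^c\cup F^c)}{\operatorname{cap}(F)\,\operatorname{cap}(F^c)} . \tag{20}$$

Since $\sigma_n\ge\det(M_n(b_+)M_n(b_-))\,I$, the slope of $\Lambda$ is at most $-\log(\operatorname{cap}(F)\operatorname{cap}(F^c))$. For every $r$ at or above this value, (18) reduces to $H_r^*=r-\overline D^*_\infty$.

### B. Ground states of the XX chain

Under the Jordan–Wigner transformation, the ground state of the XX chain in a transverse field below saturation is quasi-free; see [10]. Its symbol is the indicator of an arc $\{e^{i\theta}:|\theta|\le\kappa\}$, where the Fermi momentum $\kappa\in(0,\pi)$ is determined by the field.

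Let $\rho_n$ and $\sigma_n$ have Fermi momenta $\kappa'$ and $\kappa$, respectively. Exchanging particles and holes replaces these by $\pi-\kappa'$ and $\pi-\kappa$, so we may assume $\kappa<\kappa'$.

**Theorem V.2.** For $0<\kappa<\kappa'<\pi$, the Stein exponent at speed $n^2$ is

$$\overline D=\frac14\iint_{\kappa<\varphi<\theta<\kappa'}\frac{\cos\varphi-\cos\theta}{\sqrt{(\cos\kappa-\cos\varphi)(\cos\kappa-\cos\theta)}}\,d\varphi\,d\theta . \tag{21}$$

For $r\ge\log(2/\sin\kappa)$, the strong converse exponent is $H_r^*=r-\log\frac{\sin(\kappa'/2)}{\sin(\kappa/2)}$.

*Proof.* The second assertion follows from (20) and the remark after it.

Let $F\subset E$ be the two arcs, $J:=E\setminus F$, and $B:=M_n(1_F)$. We have $\operatorname{Tr}B_\pm(-\log B_\pm)\le n$ and $M_n(1_{E^c})\le B_-$. Hence (4) gives

$$D(\rho_n\|\sigma_n)=\operatorname{Tr}M_n(1_J)\log(I+B^{-1})+O(n)=n\int_0^\infty\operatorname{Tr}M_n(1_J)M_n(w_y)^{-1}\,dy+O(n),$$

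where $w_y:=1+e^{yn}1_F$. By Heine's formula, the last trace is the expected number of points in $J$ for $n$ points on the circle with density proportional to $\prod_{i<l}|z_i-z_l|^2\prod_iw_y(z_i)$.

Without the weight, the empirical measure of these points satisfies a large deviation principle at speed $n^2$. Its rate function is the logarithmic energy $\Sigma(\mu):=-\iint\log|z-z'|\,d\mu\,d\mu$ [23]. The bounded functionals $\mu(F)$ and $\mu(J)$ are continuous at every measure of finite energy. By Varadhan's lemma, the weighted empirical measure therefore converges in probability to the unique minimizer $\mu_y$ of $\Sigma(\mu)-y\mu(F)$. By (5), the trace divided by $n$ is at most $\min\{1,e^{C-y}\}$. Dominated convergence gives

$$\overline D=\int_0^\infty\mu_y(J)\,dy . \tag{22}$$

The measures $\mu_y$ appear in [24]; we verify their form. For $\kappa<\beta\le\pi$, let

$$\Phi(z):=\Big(\frac{z^2-2z\cos\beta+1}{z^2-2z\cos\kappa+1}\Big)^{1/2},\qquad\Phi(0)=1 .$$

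This function belongs to $H^1$ of the unit disc and has positive real part. It is thus the Herglotz transform of the probability measure

$$d\mu=\sqrt{\frac{\cos\theta-\cos\beta}{\cos\theta-\cos\kappa}}\,\frac{d\theta}{2\pi}\qquad\text{on }\{|\theta|<\kappa\}\cup\{\beta<|\theta|\le\pi\}.$$

The potential $U(\theta):=-\int\log|e^{i\theta}-z|\,d\mu(z)$ satisfies $2U'=-\operatorname{Im}\Phi$ on the circle. So $U$ is constant on each arc of the support. On $(\kappa,\beta)$ it is convex with $U'(\beta)=0$, and hence $2U$ decreases there by

$$y(\beta):=\int_\kappa^\beta\sqrt{\frac{\cos\varphi-\cos\beta}{\cos\kappa-\cos\varphi}}\,d\varphi .$$

It follows that $2U-y(\beta)1_F$ is constant on the support of $\mu$ and no smaller elsewhere. These are the variational conditions that characterize $\mu_{y(\beta)}$. For $y\ge y(\pi)$, the same conditions hold for the measure with $\beta=\pi$, which gives no mass to $J$.

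Now (22) reads

$$\overline D=\frac1\pi\int_\kappa^{\kappa'}\!\int_\kappa^\theta\sqrt{\frac{\cos\beta-\cos\theta}{\cos\kappa-\cos\theta}}\;y'(\beta)\,d\beta\,d\theta,$$

where

$$y'(\beta)=\frac{\sin\beta}2\int_\kappa^\beta\frac{d\varphi}{\sqrt{(\cos\varphi-\cos\beta)(\cos\kappa-\cos\varphi)}} .$$

We integrate over $\beta$ first, using

$$\int_\varphi^\theta\frac{\sin\beta}2\sqrt{\frac{\cos\beta-\cos\theta}{\cos\varphi-\cos\beta}}\,d\beta=\frac\pi4(\cos\varphi-\cos\theta),$$

and obtain (21). ∎

As $\kappa'\searrow\kappa$, formula (21) gives $\overline D\sim(\kappa'-\kappa)^2/6$.

## Appendix A. Polynomial inequalities on measurable sets

We begin with a standard type of two-constants estimate. Below, "psh" stands for plurisubharmonic, and $\mathbb D$ is the open unit disc. For $0<h\le1/8$ and $0<\eta\le1$, put

$$\vartheta(h,\eta):=\left(\frac{\log(1/(4h))}{\log(2^{\nu+3}/(h\eta))}\right)^{\nu}\in(0,1).$$

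**Lemma A.1.** Let $v\le m_1$ be psh on $\mathbb D^\nu$. Suppose that $v\le m_0$ on a subset of $[-h,h]^\nu$ of relative measure at least $\eta$. Then

$$v(\zeta)\le\vartheta m_0+(1-\vartheta)m_1\quad\text{whenever }\max_i|\zeta_i|\le2h,$$

where $\vartheta=\vartheta(h,\eta)$.

*Proof.* We may assume $m_0<m_1$. Consider first one variable and a compact set $S\subseteq[-h,h]$ of length $2h\eta'$. The potential

$$G(\zeta):=\frac1{2h\eta'}\int_S\log\Big|\frac{1-x\zeta}{\zeta-x}\Big|\,dx$$

is continuous, is harmonic off $S$, and vanishes on $\partial\mathbb D$. It satisfies $G\le\log(8/(h\eta'))$ everywhere, and $G\ge\log(1/(4h))$ for $|\zeta|\le2h$. By the minimum principle, a non-negative superharmonic function that is at least $c$ on $S$ is at least

$$c\,\frac{\log(1/(4h))}{\log(8/(h\eta'))}\quad\text{for }|\zeta|\le2h .$$

Inner regularity extends this to measurable $S$.

In several variables, if a set has relative measure at least $\eta'$, then the one-dimensional fibres of relative measure at least $\eta'/2$ lie over a set of relative measure at least $\eta'/2$. We apply the one-variable estimate to $m_1-v$ in each coordinate in turn. All relative measures that occur are at least $2^{-\nu}\eta$, and the claim follows. ∎

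For the rest of this Appendix, $a:\mathbb T^\nu\to[0,1]$ is measurable and not almost everywhere zero, and $K_j:=K_j(a)$. We use the bound $|f(z)|\le\|f\|_\infty\prod_i\max\{1,|z_i|\}^n$, valid for $f\in V_n$.

**Lemma A.2.** Uniformly in $f\in V_n$:

(i) $\|f\|_\infty\le e^{Cn}\|f\|_{2,a}$ for a constant $C=C(a)$;

(ii) $\|f\|_{K_j}\le e^{o(n)}\|f\|_{2,a}$ for each fixed $j$.

*Proof.* (i) Choose $c>0$ such that $S:=\{a\ge c\}$ has positive measure. By Markov's inequality, $|f|\le C'\|f\|_{2,a}$ on half of $S$, with $C'$ independent of $f$ and $n$. Apply Lemma A.1 to $\log|f(e^{8\pi i\zeta_1},\dots,e^{8\pi i\zeta_\nu})|$ with $h=1/8$ and $\eta=|S|/2$. This gives

$$\|f\|_\infty\le(C'\|f\|_{2,a})^\vartheta\,(e^{8\pi\nu n}\|f\|_\infty)^{1-\vartheta},$$

and (i) follows.

(ii) Fix $h\le1/8$, and choose $c>0$ with $|\{0<a<c\}|\le|Q(x,h)|/(3j)$. The right-hand side does not depend on $x$. Let $x\in K_j$. By Markov's inequality, $|f|\le C'\|f\|_{2,a}$ on a subset of $Q(x,h)$ of relative measure at least $1/(3j)$, with $C'=C'(a,j,h)$. Lemma A.1 in the chart (8), together with (i), gives

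$$|f(x)|\le (C')^{\vartheta}e^{(1-\vartheta)(\nu+C)n}\|f\|_{2,a},\qquad\vartheta=\vartheta\big(h,1/(3j)\big).$$

Since $\vartheta\to1$ as $h\to0$, this proves (ii). ∎

The next lemma reverses (ii) after multiplication by a polynomial of small degree. If $a=0$ almost everywhere outside some $K_j$, as for Lipschitz domains, it holds trivially with $p_n=1$. For general $a$ we need three results from several complex variables.

Let $\mathcal L$ be the class of psh functions $u$ on $\mathbb C^\nu$ with $u\le\log(1+|z|)+O(1)$. Every $u\in\mathcal L$ satisfies $u(z)\le\max_{\mathbb T^\nu}u+\max_i\log^+|z_i|$. For a compact set $K$, let $U_K$ be the upper semicontinuous regularization of $\sup\{u\in\mathcal L:u\le0\text{ on }K\}$. Let $\operatorname{Cap}$ be the Bedford–Taylor capacity relative to a fixed open ball centred at $0$ that contains $\mathbb T^\nu$.

**(P1)** [25] If $K$ is not pluripolar, then $U_K\in\mathcal L$, and $U_K=0$ on $K$ outside a pluripolar set. Pluripolar subsets of $\mathbb T^\nu$ have measure zero. Any countable family of psh functions on the ball is continuous on the complement of an open set of arbitrarily small $\operatorname{Cap}$.

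**(P2)** [26] For every $m>0$ there is an $\epsilon>0$ with the following property. If $F\subset\mathbb T^\nu$ is compact and $\operatorname{Cap}(F)<\epsilon$, then some $u\in\mathcal L$ satisfies $\max_{\mathbb T^\nu}u=0$ and $u\le-m$ on $F$.

**(P3)** [27], [28] If $\phi$ is psh on $\mathbb C^\nu$ and $\phi(x_0)=0$, then there is an entire function $p$ with $p(x_0)=1$ and

$$\int_{\mathbb C^\nu}|p|^2e^{-\phi}(1+|z-x_0|^2)^{-\nu-1}\,d\mathrm{vol}\le C_\nu .$$

Our use of (P3) follows Demailly's method of approximating psh functions [29].

**Lemma A.3.** Let $\delta>0$. For all sufficiently large $j$, and then for all sufficiently large $n$, there is a $p_n\in\mathcal P_{\lfloor\delta n\rfloor}$ with $\|p_n\|_\infty=1$ and

$$\|p_nf\|_{2,a}\le e^{\delta n}\|f\|_{K_j}\qquad\text{for all }f\in V_n .$$

*Proof.* Fix $j_0$ with $|K_{j_0}|>0$. Lemma A.2(i), applied to $1_{K_{j_0}}$, gives a $C_0>0$ with

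$$\|f\|_\infty\le e^{C_0n}\|f\|_{K_j},\qquad j\ge j_0,\ f\in V_n . \tag{23}$$

Choose $m$ such that $\delta(3^{-\nu}m-1)>(2\nu+1)C_0$, and take $\epsilon$ from (P2).

The functions $U_{K_j}$ decrease to a psh function $U\ge0$. By (P1), $U=0$ almost everywhere on $\{a>0\}$. By (P1) and Dini's theorem, the convergence is uniform on $\mathbb T^\nu\setminus G$ for some open set $G$ with $\operatorname{Cap}(G)<\epsilon$. The definition of $U_K$ gives $|f|\le e^{\nu nU_{K_j}}\|f\|_{K_j}$. So, for all large $j$,

$$|f|\le e^{\delta n/2}\|f\|_{K_j}\quad\text{almost everywhere on }\{a>0\}\setminus G . \tag{24}$$

We now construct a polynomial that is small on $G$ in the $L^2$ sense. Put

$$\eta:=e^{-2C_0n},\qquad h:=\pi/\lceil1/\eta\rceil,\qquad k:=\lfloor\delta n\rfloor .$$

Choose a compact $F\subset G\cap\mathbb T^\nu$ with $|(G\cap\mathbb T^\nu)\setminus F|\le\eta$. Let $u$ be given by (P2), and let $x_0\in\mathbb T^\nu$ satisfy $u(x_0)=0$. Apply (P3) to $\phi=2ku$. Since $u\in\mathcal L$, finiteness of the integral forces $p$ to be a polynomial of total degree at most $k$.

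Tile $\mathbb T^\nu$ by cubes $Q(x,h)$, and call a cube *heavy* if $F$ has relative measure at least $\eta$ in it. As $n\to\infty$ we have $\vartheta(h,\eta)\to2^{-\nu}$. In the chart (8), $u\le1$ on $\mathbb D^\nu$. For a heavy cube and large $n$, Lemma A.1 thus gives $u\le1-3^{-\nu}m$ wherever $\max_i|\zeta_i|\le2h$. The sub-mean value inequality on polydiscs of radius $h$, together with (P3), yields

$$|p|^2\le C_\nu'h^{-2\nu}e^{2k(1-3^{-\nu}m)}\le\eta$$

on every heavy cube. The last inequality holds for large $n$ by the choice of $m$.

Let $p_n:=p/\|p\|_\infty$, and note that $\|p\|_\infty\ge1$. The part of $F$ outside the heavy cubes has measure at most $\eta$. Hence $\int_{G\cap\mathbb T^\nu}|p_n|^2dx\le3\eta$. With (23) and (24), we obtain

$$\|p_nf\|_{2,a}^2\le(3+e^{\delta n})\|f\|_{K_j}^2,$$

which proves the lemma. ∎

## Appendix B. A Szegő-type theorem at speed $n^{\nu+1}$

Order the monomials lexicographically. For a norm $\|\cdot\|$ on $V_n$, let $c_\gamma$ be the least norm of an element of $V_n$ with leading term $z^\gamma$. Put

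$$S_n(\|\cdot\|):=2\sum_\gamma\log c_\gamma .$$

This quantity is monotone in the norm, and multiplying the norm by $\lambda$ adds $2N\log\lambda$ to it. For the norm $\langle f,Hf\rangle^{1/2}$, Gram–Schmidt orthogonalization gives $S_n=\log\det H$.

For a compact $K\subseteq\mathbb T^\nu$ with $|K|>0$ and $s\in[0,1]$, define on each $\mathcal P_m$ the norm

$$\|f\|_{K,s}:=\inf\Big\{\sum_i\|f_i\|_\infty^{1-s}\|f_i\|_K^s:\ f=\sum_if_i,\ f_i\in\mathcal P_m\Big\},$$

where the sums are finite. It lies between $\|f\|_K$ and $\|f\|_\infty$, so monomials have norm one. These norms are submultiplicative under the products $\mathcal P_m\times\mathcal P_{m'}\to\mathcal P_{m+m'}$.

**Lemma B.1.** Let $\Omega=K^{(s)}\cup K'^{(t)}$ and $\|\cdot\|:=\max\{\|\cdot\|_{K,s},\|\cdot\|_{K',t}\}$. Then the limit (6) exists in $[0,\infty)$, and $\tau_n^{-1}S_n(\|\cdot\|)\to-\mathcal I(\Omega)$.

*Proof.* The graded algebra $\bigoplus_m\mathcal P_m$ is the algebra of polynomial functions on the algebraic set $\mathcal C$, so its characters are the evaluations at points of $\mathcal C$. Give it the norm $\sum_m\|f_m\|_{K,s}$. The contractive characters are then exactly the points of $K^{(s)}$. Gelfand's spectral radius formula, applied in the completion, gives $\|f^k\|_{K,s}^{1/k}\to\|f\|_{K^{(s)}}$. The same holds for $K'$ and $t$. Hence

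$$\lim_{k\to\infty}\|f^k\|^{1/k}=\|f\|_\Omega\le\|f\|,\qquad f\in\mathcal P_m . \tag{25}$$

Fix $m\ge2$, and let $f_\gamma\in V_m$ attain $c_\gamma$ for the norm $\|\cdot\|_\Omega$. Let $k:=\lfloor n/m\rfloor$. The polynomials $z^\beta f_\gamma^k$, with $\beta\in\{0,\dots,k-1\}^\nu$, belong to $V_n$ and have the distinct leading terms $z^{\beta+k\gamma}$. Their norms are at most $\|f_\gamma^k\|$. For the remaining leading terms we use the monomials themselves. By (25),

$$S_n(\|\cdot\|)\le k^{\nu+1}\big(S_m(\|\cdot\|_\Omega)+o(1)\big).$$

Therefore

$$\limsup_n\frac{S_n(\|\cdot\|)}{\tau_n}\le\inf_{m\ge2}\frac{S_m(\|\cdot\|_\Omega)}{\tau_m}.$$

Since $S_n(\|\cdot\|_\Omega)\le S_n(\|\cdot\|)\le0$, both normalized sequences converge to the same non-positive limit. This limit is finite by Lemma A.2(i), applied to $1_K$.

Finally, let $W_l$ be the maximum of $|\det(e_i(w_{i'}))_{i,i'\le l}|$ over $w_1,\dots,w_l\in\Omega$, and put $W_0:=1$. Let $c_l$ be the constant $c_\gamma$ of the $l$-th monomial for the norm $\|\cdot\|_\Omega$. Viewing the determinant as a polynomial in its last point gives $W_l\ge c_lW_{l-1}$. Replacing $e_l$ by the minimizing polynomial and expanding along that row gives $W_l\le lc_lW_{l-1}$. Thus

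$$0\le2\log W_N-S_n(\|\cdot\|_\Omega)\le2\log N!=o(\tau_n),$$

which identifies the limit as $-\mathcal I(\Omega)$. ∎

**Theorem B.2.** Let $a,b:\mathbb T^\nu\to[0,1]$ be measurable, neither of them almost everywhere zero, and let $s,t\in[0,1]$. Put $H_n:=M_n(a)^s+M_n(b)^t$. Then

$$\lim_{n\to\infty}\frac{\log\det H_n}{n^{\nu+1}}=-\mathcal E_{s,t}(a,b).$$

*Proof.* For large $j$, let $\|\cdot\|_{(j)}$ and $\mathcal I_j$ be the norm and the energy in Lemma B.1 for $K=K_j(a)$ and $K'=K_j(b)$. By definition, $\mathcal I_j\searrow\mathcal E_{s,t}(a,b)$.

*Lower bound.* A unit eigenvector $f$ of $M_n(a)$ with eigenvalue $\lambda$ satisfies $\|f\|_\infty\le\sqrt N$. By Lemma A.2(ii), it also satisfies $\|f\|_{K_j(a)}\le e^{o(n)}\sqrt\lambda$. Expanding an arbitrary $f\in V_n$ in eigenvectors and using the Cauchy–Schwarz inequality, we get

$$\|f\|_{K_j(a),s}\le e^{o(n)}\langle f,M_n(a)^sf\rangle^{1/2}.$$

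The same holds for $b$ and $t$. Hence $S_n(\|\cdot\|_{(j)})\le\log\det H_n+o(\tau_n)$. By Lemma B.1, $\liminf_n\tau_n^{-1}\log\det H_n\ge-\mathcal I_j$. Now let $j\to\infty$.

*Upper bound.* Fix $\delta>0$, and take $j$ so large that Lemma A.3 applies to both $a$ and $b$. Given a large $n'$, put $n:=\lfloor n'/(1+2\delta)\rfloor$. Let $p$ be the product of the two polynomials provided by that lemma, and let $P:V_n\to V_{n'}$ be multiplication by $p$. By Hölder's inequality,

$$\langle pf,M_{n'}(a)^spf\rangle^{1/2}\le\|pf\|_2^{1-s}\|pf\|_{2,a}^s\le e^{\delta n}\|f\|_\infty^{1-s}\|f\|_{K_j(a)}^s .$$

The left-hand side is a norm in $f$, so it is also at most $e^{\delta n}\|f\|_{K_j(a),s}$. The same argument applies to $b$, and therefore

$$\log\det(P^*H_{n'}P)\le S_n(\|\cdot\|_{(j)})+2\delta\tau_n+N\log2 . \tag{26}$$

Next, $P^*P=M_n(|p|^2)$. Every orthonormal basis $(f_i)$ of $V_n$ satisfies $\sum_i|f_i|^2=N$ on the torus. Jensen's inequality in an eigenbasis thus gives $\log\det(P^*P)\ge N\int\log|p|^2dx$. Mahler's inequality [30] states that $\log\|q\|_\infty\le\nu k\log2+\int\log|q|\,dx$ for non-zero $q\in\mathcal P_k$. Applying it to the two factors of $p$, we find

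$$\log\det(P^*P)\ge-4\nu\delta\tau_n . \tag{27}$$

The compression of $H_{n'}$ to the range of $P$ has determinant $\det(P^*H_{n'}P)/\det(P^*P)$. Since $H_{n'}\le2I$, Fischer's inequality, (26) and (27) give

$$\log\det H_{n'}\le S_n(\|\cdot\|_{(j)})+(2+4\nu)\delta\tau_n+O(N).$$

Using Lemma B.1 and $\mathcal I_j\ge\mathcal E_{s,t}(a,b)$, we conclude that

$$\limsup_{n'\to\infty}\frac{\log\det H_{n'}}{\tau_{n'}}\le\frac{-\mathcal E_{s,t}(a,b)+(2+4\nu)\delta}{(1+2\delta)^{\nu+1}} .$$

Letting $\delta\searrow0$ completes the proof. ∎
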